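# Sharing Nonconvex Costs by the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks by how much the Shapley value can overcharge a coalition. In any subadditive cost game, the charge to $N$ players is bounded in terms of what their random subgroups of at most $\lceil\sqrt N\rceil$ members would pay alone. For production games with $n$ players who have bounded net trades and can settle imbalances at bounded prices, we find the order of the worst overcharge. In Hilbert commodity spaces, which accommodate time and uncertainty, it is $\sqrt n$ for convex costs and $n^{3/4}$ for arbitrary costs. In $m$-dimensional normed spaces it is $\min\{n,\sqrt{mn}\}$ for convex costs and, when $m\ge100\ln n$, $\min\{n,m\sqrt n\}$ for arbitrary costs. We also prove a value convergence theorem without side payments. It assumes positive welfare weights, bounded endowments, and utilities that are uniformly bounded and increasing on bounded sets, but neither convexity nor smoothness.

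**JEL classification:** C71, D51

**Key words:** cooperative games, production games, Shapley value, core, lack of convexity, rate of convergence.

## 1. Introduction

This article measures how far the Shapley value of a large cost-sharing game can be from stability, and how much of that distance is due to lack of convexity. The matter concerns those who use the value as an accounting rule, and also those who view it as a foundation for competitive prices.

The setting is that of Evstigneev and Flåm [10]. A society $I$ has $n$ members. Member $i$ owes a bundle $q_i$ in a vector space $\mathbb E$ and has cost function $c_i$. A coalition that pools its tasks pays

$$c(S):=\inf\Big\{\sum_{i\in S}c_i(x_i)\ \Big|\ \sum_{i\in S}x_i=\sum_{i\in S}q_i\Big\}.\tag{1}$$

Write $u(S):=\sum_{i\in S}u_i$. An allocation $u$ is *stable* if $u(S)\le c(S)$ for all $S$. It lies in the *core* if also $u(I)=c(I)$.

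Every price $\lambda$ yields a stable *Lagrange allocation* $u_i(\lambda):=\lambda q_i-c_i^*(\lambda)$, where $c_i^*$ is the convex conjugate. As shown in [10], the best of these misses $c(I)$ by the duality gap. In $\mathbb R^m$ that gap is at most $(m+1)\max_i\rho(c_i)$, by an estimate of Aubin and Ekeland [2]. Here

$$\rho(f):=\sup\Big\{f\Big(\sum_k\alpha_kx_k\Big)-\sum_k\alpha_kf(x_k)\Big\},$$

the supremum being over finite convex combinations.

Evstigneev and Flåm present this as a case of a broad principle, that nonconvexity is harmless among numerous small agents. They cite work on both the core and the value for the principle, but their estimate concerns the core alone. Let $\varphi$ be the Shapley value [18] of $c$, and put

$$\operatorname{exc}(c):=\max_{T\subseteq I}\{\varphi(T)-c(T)\}.$$

Two questions remain. *How large can this overcharge be? Does nonconvexity change the answer?*

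That the value becomes competitive in large markets is classical. Shapley [19] and Champsaur [8] treated replicas of convex markets. Aumann and Shapley [4], Aumann [3] and Hart [12] treated a continuum of traders, and Mas-Colell [15] treated sequences of smooth economies. Closest to our subject are Wooders and Zame [21, 22], who dispense with convexity. With side payments, they place the value in an approximate core for large games drawn from a fixed technology with bounded marginal contributions. Explicit asymptotics are known in examples such as the glove market [14, 20]. For the core and the duality gap there are many bounds that hold uniformly over finite economies [1, 2, 5, 6, 7, 9]. We know of no sharp counterpart for the value.

Our contribution has three parts.

1) Theorem 1 is an inequality for *all* subadditive games. It bounds the charge to a coalition of size $N$ through the costs of its random subgroups of size up to $\lceil\sqrt N\rceil$. Nothing further is assumed about outsiders or marginal contributions. The inequality is tight up to a constant factor.

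2) Theorems 2 and 3 give the worst-case order of $\operatorname{exc}(c)$ when players are *minor*, meaning that net trades are bounded and imbalances can be settled at bounded prices.

| Commodity spaces | Convex costs | Arbitrary costs |
|---|---|---|
| Hilbert spaces | $\sqrt n$ | $n^{3/4}$ |
| Normed spaces of dimension $m$ | $\min\{n,\sqrt{mn}\}$ | $\min\{n,m\sqrt n\}$, if $m\ge100\ln n$ |

The first row covers cooperation over time, with any number of states. There the value converges despite nonconvexity, but more slowly. In the second row, the worst overcharge per head vanishes for convex costs iff $m=o(n)$, and for arbitrary costs iff $m=o(\sqrt n)$. Hence for $\sqrt n\le m=o(n)$ the principle above holds for the core and fails for the value. The lower bounds extend to every efficient rule based on marginal costs alone.

3) Theorem 4 shows that value allocations of exchange economies *without* side payments are nearly competitive. It requires positive weights, bounded endowments, and uniform boundedness and monotonicity of utilities on bounded sets. It requires no convexity, continuity or replication.

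## 2. Subadditive Cost

In this section $c$ is any real-valued game with $c(\emptyset)=0$ that is *subadditive*: $c(S\cup S')\le c(S)+c(S')$ for disjoint $S,S'$. Every finite-valued game of form (1) qualifies.

Let $S_t$ contain each player independently with probability $t$, and let $\xi_i$ indicate the event $i\in S_t$. Owen's formula [17] says that the value of any game $g$ is

$$\varphi_i(g)=\int_0^1E\big[g(S_t\cup i)-g(S_t\setminus i)\big]\,dt.\tag{2}$$

The integrand equals $\operatorname{Cov}(g(S_t),\xi_i)/(t(1-t))$. Therefore¹

$$\sum_{i\in T}\varphi_i(g)=\int_0^1\frac{\operatorname{Cov}\big(g(S_t),|S_t\cap T|\big)}{t(1-t)}\,dt.\tag{3}$$

Denote by $a_T(k)$ the average of $c(G)$ over all $k$-member subsets $G$ of $T$.

**THEOREM 1** (The square-root inequality). *Let $c$ be subadditive and let $T$ have $N\ge1$ members. Then, for every real $\mu$,*

$$\varphi(T)\le\mu N+4\sqrt N\max_{0\le k\le\lceil\sqrt N\rceil}\{a_T(k)-\mu k\}.$$

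*Proof.* Call the maximum $\varepsilon$. The term $k=0$ shows that $\varepsilon\ge0$. A uniformly random $k$-subset of $T$ can be cut into at most $1+k/\sqrt N$ pieces, each uniformly distributed and of size at most $\lceil\sqrt N\rceil$. Subadditivity gives

$$a_T(k)\le\mu k+\varepsilon\,(1+k/\sqrt N)\qquad(0\le k\le N).\tag{4}$$

Fix $t\in(0,1)$. Put $K:=|S_t\cap T|$ and $F(k):=E[c(S_t)\mid K=k]$. For $k\le k'$, couple the two conditional laws as follows. Use the same random set of outsiders, order $T$ at random, and add its first $k$ or its first $k'$ members. The two coalitions differ by a uniformly random $(k'-k)$-subset of $T$. Hence

$$F(k')-F(k)\le a_T(k'-k).$$

Let $K'$ be an independent copy of $K$, and $D:=|K-K'|$. Then

$$\operatorname{Cov}(c(S_t),K)=\tfrac12E\big[(F(K)-F(K'))(K-K')\big]\le\tfrac12E\big[D\,a_T(D)\big].$$

We have $ED^2=2Nt(1-t)$ and $ED\le\sqrt{2Nt(1-t)}$. So, by (4),

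$$\frac{\operatorname{Cov}(c(S_t),K)}{t(1-t)}\le\mu N+\varepsilon\sqrt N+\frac{\varepsilon\sqrt N}{\sqrt{2t(1-t)}}.$$

Integrate, use (3), and note that $1+\pi/\sqrt2<4$. □

For $N=1$ and $\mu=c(T)$ this is individual rationality. In general, a coalition keeps the gains that its members can realize in random groups well below size $\sqrt N$. Gains that need larger groups may pass to outsiders, as Section 4 will show.

We shall repeatedly use one fact about sampling. Let $k$ vectors be drawn without replacement from a finite family in an inner product space, each of norm at most $r$. Their sum $Z$ satisfies

$$E|Z-EZ|^2\le kr^2.\tag{5}$$

As a first illustration, call two players *substitutes* if interchanging them leaves $c$ unaltered.

**PROPOSITION 1** (Replicated coalitions). *Let $c$ be subadditive. Suppose $G$ consists of one player from each of several disjoint classes, each class comprising $r$ substitutes. Put $\Gamma:=\sum_{j\in G}c(\{j\})-c(G)$. Then*

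$$\varphi(G)-c(G)\le6\,\Gamma\,|G|^{3/4}r^{-1/4}.$$

*Proof.* Let $T$ be the union of the classes, so $N=r|G|$ and $\varphi(T)=r\varphi(G)$. A subset with $k_j$ members in the class of $j$ costs at most $\sum_jk_jc(\{j\})-\Gamma\min_jk_j$. For a random $k$-subset, (5) applied to coordinate vectors gives $E\min_jk_j\ge k/|G|-\sqrt k$. Thus $a_T(k)\le k\,c(G)/|G|+\Gamma\sqrt k$. Apply Theorem 1 with $\mu=c(G)/|G|$, using $\lceil\sqrt N\rceil\le2\sqrt N$. □

Unlike the theorem of [21], this involves no bound on marginal contributions.

## 3. Minor Players, Time and Uncertainty

Let $\mathbb E$ carry a norm $\|\cdot\|$. Player $i$ can deliver any bundle $y$ in a nonempty set $Y_i$ at real cost $f_i(y)$, with $f_i$ bounded below. An imbalance $x$ is settled with the outside world at cost $P(x)$, where $P:\mathbb E\to\mathbb R$ is sublinear. Thus $c_i(x)=\inf_{y\in Y_i}\{f_i(y)+P(x-y)\}$, and (1) becomes

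$$c(S)=\inf_{y_i\in Y_i}\Big\{\sum_{i\in S}f_i(y_i)+P\Big(\sum_{i\in S}(q_i-y_i)\Big)\Big\}.\tag{6}$$

We call the players *minor* if

$$P\le\|\cdot\|\quad\text{and}\quad\|q_i-y\|\le1\ \text{ for all }i\text{ and }y\in Y_i.$$

The two unit bounds merely fix the units of money and quantity. No further condition is placed on $Y_i$ or $f_i$. We speak of *convex costs* when all $Y_i$ and $f_i$ are convex.

The space enters through a number $\nu\ge1$ such that some inner product norm $|\cdot|$ satisfies

$$\|x\|\le|x|\le\sqrt\nu\,\|x\|.\tag{7}$$

In a Hilbert space $\nu=1$ will do. In dimension $m$, John's theorem [13] allows $\nu=m$.

The price set $\Lambda:=\{\lambda\in\mathbb E^*\mid\lambda\le P\}$ is convex and weak\* compact, and $P(x)=\max_{\lambda\in\Lambda}\lambda x$. On $\Lambda$ we have $u_i(\lambda)=\inf_{y\in Y_i}\{f_i(y)+\lambda(q_i-y)\}$, and elsewhere $u_i(\lambda)=-\infty$. The dual value

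$$\bar c(S):=\max_{\lambda\in\Lambda}\sum_{i\in S}u_i(\lambda)\le c(S)$$

is attained, by upper semicontinuity. Let $d:=\max_S\{c(S)-\bar c(S)\}$ be the largest duality gap of any coalition. For convex costs the minimax theorem² gives $d=0$.

**THEOREM 2** (Overcharge among minor players). *Suppose the players are minor and (7) holds. Every coalition $T$ with $N$ members satisfies*

$$\varphi(T)-c(T)\le\min\{2N,\ 6\sqrt\nu\,N^{3/4}\}\tag{8}$$

*and*

$$\varphi(T)-c(T)\le\frac\pi2\,(\sqrt\nu+d)\sqrt N.\tag{9}$$

*Proof.* Assume $N\ge1$ and fix $y_i\in Y_i$ for $i\in T$. Put $z_i:=q_i-y_i$ and $V:=\sum_{i\in T}f_i(y_i)+P(z(T))$. It suffices to prove the bounds with $V$ in place of $c(T)$.

Subadditivity gives $\varphi_i\le c(\{i\})\le f_i(y_i)+1$. Also $P(z(T))\ge-N$. So $\varphi(T)\le V+2N$.

For a $k$-subset $G$ of $T$,

$$c(G)\le\sum_{i\in G}f_i(y_i)+\frac kNP(z(T))+\Big\|z(G)-\frac kNz(T)\Big\|.$$

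By (5) and (7), $a_T(k)\le kV/N+\sqrt{\nu k}$. Theorem 1 with $\mu=V/N$ completes the proof of (8).

For (9), split $c=\bar c+(c-\bar c)$. Choose a maximizer $\lambda_S\in\Lambda$ for each $\bar c(S)$. When $i\in S\cap T$,

$$\bar c(S)-\bar c(S\setminus i)\le u_i(\lambda_S)\le f_i(y_i)+\lambda_Sz_i.$$

The integrand in (2) is unchanged by conditioning on $\xi_i=1$. For $g=\bar c$, its sum over $i\in T$ is therefore at most

$$\sum_{i\in T}f_i(y_i)+E\,\lambda_{S_t}\Big(\sum_{i\in T}\frac{\xi_i}tz_i\Big)\le V+E\Big\|\sum_{i\in T}\Big(\frac{\xi_i}t-1\Big)z_i\Big\|\le V+\sqrt{\frac{\nu N(1-t)}t}.$$

Integration yields

$$\sum_{i\in T}\varphi_i(\bar c)\le V+\frac\pi2\sqrt{\nu N}.\tag{10}$$

The game $c-\bar c$ takes values in $[0,d]$, so its standard deviation at $S_t$ is at most $d/2$. By (3) and Cauchy–Schwarz,

$$\sum_{i\in T}\varphi_i(c-\bar c)\le\frac d2\int_0^1\sqrt{\frac N{t(1-t)}}\,dt=\frac\pi2\,d\sqrt N.$$

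Add this to (10). □

A small overcharge also means that the value is close to a Lagrange allocation. The argument adapts that of Anderson [1], with the random rounding of Cassels [7].

**PROPOSITION 2** (The value is nearly competitive). *Under the hypotheses of Theorem 2,*

$$\operatorname{exc}(c)\le\inf_{\lambda\in\Lambda}\sum_{i\in I}|\varphi_i-u_i(\lambda)|\le2\operatorname{exc}(c)+2\sqrt{\nu n}.$$

*Proof.* The left inequality holds because $u(\lambda)$ is stable.

For the right one, let each player use a finitely supported lottery $l_i$ over $Y_i$ and the option of staying out. Independent draws give a coalition $T$ of those who enter, bundles $y_i$, and $Z:=\sum_{i\in T}(q_i-y_i)$. The function

$$H(\lambda,l):=E\Big[\sum_{i\in T}(\varphi_i-f_i(y_i))-\lambda Z\Big]$$

is affine in $l=(l_i)$, and affine and weak\* continuous in $\lambda$. Clearly $\sup_lH(\lambda,l)=\sum_i(\varphi_i-u_i(\lambda))^+$. Since $P(EZ)\ge EP(Z)-E\|Z-EZ\|$,

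$$\min_{\lambda\in\Lambda}H(\lambda,l)\le E[\varphi(T)-c(T)]+E\|Z-EZ\|\le\operatorname{exc}(c)+\sqrt{\nu n}.$$

By the minimax theorem, some $\lambda$ has $\sum_i(\varphi_i-u_i(\lambda))^+\le\operatorname{exc}(c)+\sqrt{\nu n}$. The negative parts sum to no more, because $\varphi(I)=c(I)\ge\sum_iu_i(\lambda)$. □

*Time and uncertainty.* As in Section 3 of [10], take a filtered probability space with finitely many dates. Let $\mathbb E$ be the Hilbert space of adapted, square-integrable commodity processes. The set $Y_i$ may incorporate any integer or dynamic restrictions, and $f_i$ is expected cost. For $P$ one may take the expected cost of shortfalls, valued at a nonnegative price process of norm at most one. For minor players Theorem 2 gives

$$\operatorname{exc}(c)\le6\,n^{3/4},\qquad\text{and}\qquad\operatorname{exc}(c)\le\frac\pi2\sqrt n\ \text{ for convex costs}.\tag{11}$$

Neither bound depends on the number of states or on the information flow, and both hold in any Hilbert space.

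*Finitely many commodities.* Let $\dim\mathbb E=m$ and $\rho:=\max_i\rho(c_i)$. For minor players $\rho\le2$ always.³ Each $c_i$ is finite and continuous on $\mathbb E$, so the Aubin–Ekeland estimate ([2]; [10, Proposition 7]) applies to every coalition. It gives $d\le(m+1)\rho$, whence

$$\operatorname{exc}(c)\le\min\Big\{2n,\ \frac\pi2\big(\sqrt{mn}+\rho(m+1)\sqrt n\big)\Big\}.\tag{12}$$

## 4. Worst Cases

In (12) the deficit bound of [10] reappears, multiplied by $\sqrt n$. We now show that this magnification really occurs.

**THEOREM 3** (Matching lower bounds). *There are absolute constants $a>0$ and $n_0$ such that, for every $n\ge n_0$, the following games with $n$ minor players exist. Each has a Lagrange allocation in its core.*

*(i) For every $m\ge1$, a game with convex costs in an $m$-dimensional space such that $\operatorname{exc}(c)\ge a\min\{n,\sqrt{mn}\}$.*

*(ii) A game in a Hilbert space, with two dates and one physical good at each date, such that $\operatorname{exc}(c)\ge a\,n^{3/4}$.*

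*(iii) For every $m\ge100\ln n$ and $\rho\in[0,2]$, a game in an $m$-dimensional space with all $\rho(c_i)\le\rho$ such that*

$$\operatorname{exc}(c)\ge a\min\{n,\ \sqrt{mn}+\rho m\sqrt n\}.$$

With (11) and (12) this establishes the table in Section 1; the convex Hilbert entry comes from (i) with $m=1$. For $m<100\ln n$ we do not determine the exact order for nonconvex costs. There (i) and (12) differ by a factor $O(\sqrt m)$, so the order is $\sqrt n$ for each fixed $m$.

Throughout this section $\ell:=\lceil\sqrt k\rceil$. If $K,K',K''$ are independent binomial $(k,t)$ variables, there is an absolute $p_0>0$ with

$$\Pr\{K'\ge K\ge K''+\ell\}\ge p_0\qquad\text{for all }k\ge1,\ t\in[\tfrac13,\tfrac23].\tag{13}$$

For large $k$, apply the Berry–Esseen theorem to the events $K'\ge tk+\sqrt k$, $tk\le K\le tk+\sqrt k$ and $K''\le tk-2\sqrt k$. For the finitely many other $k$, use the outcome $K=K'=k$, $K''=0$.

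**LEMMA 1** (Rent to outsiders). *Let $A,B$ be disjoint sets of $k$ players each, and suppose*

$$c(S)=g_{S\cap A}\big(|S\cap A|-|S\cap B|\big)\quad\text{for all }S\subseteq I.$$

*Suppose each $g_{A'}:\mathbb Z\to\mathbb R$ is nondecreasing, vanishes on the nonpositive integers, and has $g_{A'}(\ell)\ge\gamma\ge0$. Then $\varphi(A)\ge p_0\gamma\sqrt k$.*

**LEMMA 2** (Proportions that never fit). *If $M>72\ln(8k)$, there is $\theta\in[0,1]^M$ such that, for every real $\tau\in[1,k]$, at least $M/4$ of the numbers $\tau\theta_j$ lie at distance at least $1/8$ from the integers.*

*Proof of Lemma 1.* Players outside $A\cup B$ are null and $c(I)=0$, so $\varphi(A)=-\varphi(B)$. Put $K:=|S_t\cap A|$ and $g:=g_{S_t\cap A}$. Let $K',K''$ be independent copies of $|S_t\cap B|$, independent also of $S_t\cap A$. Then

$$-\operatorname{Cov}\big(c(S_t),|S_t\cap B|\big)=\tfrac12E\big[(g(K-K'')-g(K-K'))(K'-K'')\big].$$

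The product is never negative. It is at least $\gamma\ell$ on the event in (13), and also on the disjoint event with $K'$ and $K''$ interchanged. So the right side is at least $p_0\gamma\ell$ for $t\in[\frac13,\frac23]$. Now use (3) and $t(1-t)\le\frac14$. □

Lemma 1 already shows that Theorem 1 is tight. Let $\psi$ be concave and nondecreasing on $[0,\infty)$ with $\psi(0)=0$, and take every $g_{A'}(y)=\psi(y^+)$. This game is subadditive and $a_A=\psi$. The two results place $\varphi(A)$ between $p_0\sqrt k\,\psi(\ell)$ and $4\sqrt k\,\psi(\ell)$.

*Proof of Lemma 2.* Draw the $\theta_j$ independently and uniformly. For fixed $\tau\ge1$,

$$\Pr\{\operatorname{dist}(\tau\theta_j,\mathbb Z)\ge\tfrac14\}\ge\frac{\lfloor2\tau\rfloor}{4\tau}\ge\frac13.$$

By Hoeffding's inequality, fewer than $M/4$ indices have this property with probability at most $e^{-M/72}$. Hence some $\theta$ serves all multiples of $1/8$ in $[1,k]$ at once. Any other $\tau\in[1,k]$ lies within $1/8$ of such a multiple. □

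*Proof of Theorem 3.* In all examples $f_i=0$, so we specify only $P$ and the sets $Z_i:=q_i-Y_i$ of net positions. Unused players have $Z_i=\{0\}$. We shall always have $P\ge0$ and $c(I)=0$, so $\lambda=0$ gives a core allocation.

*Part (i).* We use copies of the glove market [20]. Give $\mathbb R^m$ the $\ell_1$ norm and let $P(x):=\sum_jx_j^+$. Put $m':=\min\{m,\lfloor n/3\rfloor\}$ and $k:=\lfloor n/(3m')\rfloor$. For each good $j\le m'$ introduce $k$ players who lack one unit of it, $k$ who hold one unit, and $\ell\le k$ extra holders.

The marginal cost of an extra holder is never positive. It equals $-1$ when those present who lack his good outnumber its ordinary holders by at least $\ell$. By (2) and (13) his value is at most $-p_0/3$.

Let $T$ consist of everyone except the extra holders. Then $c(T)=c(I)=0$, and

$$\varphi(T)\ge\frac{p_0}3\,m'\sqrt k\ge\frac{p_0}3\sqrt{m'n/6}.$$

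*A construction for (ii) and (iii).* Take positive integers $M$, $k$, $1/\eta$ such that

$$M\text{ divides }k,\qquad2k\le n,\qquad1\le M\eta\le\tfrac12\sqrt k,\qquad M>72\ln(8k).\tag{14}$$

Let $\mathbb E=\mathbb R\times W$, with $W$ and $h_1,\dots,h_M\in W$ chosen in one of two ways.

- *Deterministic case.* $W=\mathbb R^M$, the $h_j$ are the coordinate vectors, and $\|w\|_1:=\sum_j|w_j|$. Set $\|(x_0,w)\|:=(|x_0|+\|w\|_1)/4$ and $\gamma:=M\eta/128$.
- *Stochastic case.* $W=L^2(\{-1,1\}^M)$ under the uniform law, $h_j(\omega):=\omega_j$, and $\|w\|_1:=E|w|$. Set $\|(x_0,w)\|^2:=(x_0^2+Ew^2)/5$ and $\gamma:=\sqrt M\eta/128$. Here $x_0$ is due before the state $\omega$ is known, and $w$ afterwards.

In the stochastic case, $w=\sum_jw_jh_j$ satisfies $Ew^4\le3(Ew^2)^2$. Hölder's inequality then gives

$$\tfrac12\Big(\sum_jw_j^2\Big)^{1/2}\le\|w\|_1\le\Big(\sum_jw_j^2\Big)^{1/2}.\tag{15}$$

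In both cases let $P(x_0,w):=(x_0^++\|w\|_1)/4$. Put $b:=M^{-1}\sum_j\theta_jh_j$, with $\theta$ from Lemma 2.

The set $B$ consists of $k$ holders with $Z_i=\{(-1,0)\}$. The set $A$ consists of $k$ firms, $k/M$ of each type $j$. A firm of type $j$ has

$$Z_i=\big\{(1-s,\ sb-rh_j)\ \big|\ s\in[0,1],\ r\in\eta\mathbb Z\cap[0,1]\big\}.$$

Thus each firm owes one unit of a product. Making the product requires the input bundle $b$, whose components come in lots of size $\eta$. These players are minor, and the game has the form required by Lemma 1, with

$$g_{A'}(y)=\frac14\inf\Big\{(y-\sigma)^++\Big\|\sum_j\Big(\frac{\sigma\theta_j}M-r_j\Big)h_j\Big\|_1\Big\}.$$

The infimum runs over the total outputs $\sigma\in[0,|A'|]$ and the total supplies $r_j\in\eta\mathbb Z$ available to $A'$. This function is nondecreasing. It vanishes for $y\le0$, as one sees by taking $\sigma=0$ and all $r_j=0$.

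We claim that $g_{A'}(\ell)\ge\gamma$. If $\sigma\le M\eta$, then $\ell-\sigma\ge M\eta\ge4\gamma$ by (14). Otherwise $\tau:=\sigma/(M\eta)$ lies in $[1,k]$. By Lemma 2, at least $M/4$ of the coefficients $\eta(\tau\theta_j-r_j/\eta)$ then have modulus at least $\eta/8$. The norm term is thus at least $M\eta/32$ in the deterministic case, and at least $\sqrt M\eta/32$ in the stochastic case by (15). This proves the claim.

On its own, $A$ can take $\sigma=k$ and choose each $r_j\in\eta\mathbb Z\cap[0,k/M]$ within $\eta/2$ of $k\theta_j/M$. So $c(A)\le16\gamma$ in both cases. Lemma 1 gives

$$\varphi(A)-c(A)\ge(p_0\sqrt k-16)\,\gamma.\tag{16}$$

*Part (ii).* Use the stochastic case with $\eta=1$, $M=\lfloor\sqrt{n/8}\rfloor$ and $k=4M^2$. For large $n$, (14) holds, and the right side of (16) has order $M^{3/2}$, that is, $n^{3/4}$.

*Part (iii).* If $\rho m\le8$ or $m\ge n/4$, part (i) suffices. Otherwise use the deterministic case with

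$$\eta:=\frac1{\lceil1/\rho\rceil},\qquad M:=\min\Big\{m-1,\Big\lfloor\frac{\sqrt n}{4\eta}\Big\rfloor\Big\},\qquad k:=M\Big\lfloor\frac n{2M}\Big\rfloor,$$

adding unused coordinates to reach dimension $m$. Then $\rho/2\le\eta\le\min\{1,\rho\}$. For $n\ge64$ we also have $n/4\le k\le n/2$ and

$$1\le\min\{\rho m/4,\ \sqrt n/8\}\le M\eta\le\sqrt n/4.$$

Moreover $M\ge\min\{100\ln n-1,\sqrt n/8\}$, which exceeds $72\ln(8k)$ for large $n$. So (14) holds.

Every point of $\operatorname{conv}Y_i$ lies within distance $\eta$ of $Y_i$. Hence $c_i$ exceeds the convex function $\inf\{P(\cdot-y)\mid y\in\operatorname{conv}Y_i\}$ by an amount in $[0,\eta]$, and $\rho(c_i)\le\rho$.

By (16), $\operatorname{exc}(c)$ is at least a constant times $\min\{n,\rho m\sqrt n\}$. Take whichever of this game and the game in (i) has the larger overcharge. □

The holders in this construction save the firms at most $16\gamma$, yet they collect a multiple of $\gamma\sqrt n$. In a random coalition their stock is often just enough to make production unnecessary, and each holder is credited for that.

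No rule of the same kind escapes. A *rule* assigns an allocation to every game on $I$. It is *efficient* if the shares sum to $c(I)$. It is *marginalist* if the share of $i$ depends only on the function $S\mapsto c(S\cup i)-c(S\setminus i)$.

**PROPOSITION 3** (Other sharing rules). *The lower bounds of Theorem 3 hold for every efficient rule that is marginalist, or that is additive and charges null players nothing. Symmetry is not required.*

*Proof.* Average the rule over all relabellings of the players. The average keeps the stated properties and is symmetric. By the characterizations of Young [23] and Shapley [18], respectively, it equals $\varphi$. So $\varphi(T)-c(T)$ is the mean of the rule's overcharges to the images of $T$ in the relabelled games. One of these overcharges is at least the mean. □

One remedy is to convexify first. By (10), the allocation $\varphi(\bar c)$ overcharges no coalition by more than $\frac\pi2\sqrt{\nu n}$. The cost it leaves uncovered is the duality gap studied in [10].

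## 5. Cooperation Without Side Payments

Theorem 1 needs no common scale for the players' payoffs. It therefore applies when that scale is endogenous.

Let $n$ traders have endowments $e_i\in[0,1]^m$ and utilities $U_i:\mathbb R^m_+\to\mathbb R$ that are bounded on bounded sets. Given weights $\alpha_i>0$, put

$$v(S):=\sup\Big\{\sum_{i\in S}\alpha_iU_i(y_i)\ \Big|\ y_i\ge0,\ y(S)\le e(S)\Big\}.$$

Bundles $x_i\ge0$ with $x(I)=e(I)$ form a *value allocation* if $\alpha_iU_i(x_i)=\varphi_i(v)$ for all $i$, for some such weights.

Fix $R\ge1$ and write $\mathbf 1=(1,\dots,1)$. Define

$$Z_i:=\{0\}\cup\{e_i-y\mid y\in[0,R]^m,\ U_i(y)\ge U_i(x_i)\},\qquad b_i(p):=\sup_{z\in Z_i}p\cdot z.$$

Thus $b_i(p)$ is the most that trader $i$ could save at prices $p$, within the box $[0,R]^m$, without losing utility.

**THEOREM 4** (Value convergence without convexity or smoothness). *Suppose that, for some $\kappa>0$,*

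$$U_i(y)+\kappa\delta\le U_i(y+\delta\mathbf 1)\le U_i(e_i)+1\qquad\text{for all }i,\ y\in[0,R]^m,\ \delta\in[0,1].\tag{17}$$

*For every value allocation there is a price $p$ in the unit simplex such that*

$$\beta:=\sum_ib_i(p)\le m+1+6\Big(\frac{mR^2}\kappa\Big)^{1/3}n^{5/6}\qquad\text{and}\qquad\sum_i|p\cdot(x_i-e_i)|\le2\beta+\frac{2mn}R.$$

*Proof.* The first step follows Anderson [1]. Let $p$ minimize $\sum_ib_i$ over the simplex. To prove the first bound we may assume $\beta>m+1$.

By the minimax theorem, some point of $\sum_i\operatorname{conv}Z_i$ has all coordinates at least $\beta-1$. By the Shapley–Folkman lemma it is a sum of points $z_i\in\operatorname{conv}Z_i$, at most $m$ of them outside $Z_i$. Replace those by $0$; each replacement lowers every coordinate by at most one. Let $T$ be the set of traders with $z_i\ne0$, and $N:=|T|$. For $i\in T$ we have $z_i=e_i-y_i$ with $y_i\in[0,R]^m$ and $U_i(y_i)\ge U_i(x_i)$. Moreover

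$$z(T)\ge2N\delta\mathbf 1,\qquad\text{where }\delta:=\frac{\beta-m-1}{2N}\in(0,\tfrac12].$$

Put $w_i:=z_i-z(T)/N$. These vectors sum to zero and have Euclidean norm at most $D:=2R\sqrt m$.

Let $G$ be a random $k$-subset of $T$, with $k\ge1$. Call $G$ *unlucky* if $|w(G)|>k\delta$. If $G$ is not unlucky, then $z(G)\ge k\delta\mathbf 1$, so it can give each member $y_i+\delta\mathbf 1$. Otherwise its members can keep their endowments. By (17),

$$v(G)\ge\sum_{i\in G}\alpha_iU_i(y_i+\delta\mathbf 1)-\alpha(G)\,1_{\{G\text{ unlucky}\}}.$$

Given $i\in G$, the mean of $w(G)$ is a multiple of $w_i$ with factor in $[0,1]$. Its variance is at most $(k-1)D^2$ by (5). Markov's inequality gives $\Pr\{G\text{ unlucky}\mid i\in G\}\le D^2/(k\delta^2)$. With $\mu:=N^{-1}\sum_{i\in T}\alpha_iU_i(y_i+\delta\mathbf 1)$ we get

$$Ev(G)\ge\mu k-\frac{\alpha(T)D^2}{N\delta^2}.$$

Apply Theorem 1 to the subadditive game $-v$, and then use (17):

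$$\mu N-\frac{4\alpha(T)D^2}{\sqrt N\,\delta^2}\le\sum_{i\in T}\varphi_i(v)=\sum_{i\in T}\alpha_iU_i(x_i)\le\mu N-\kappa\delta\,\alpha(T).$$

The weights cancel, leaving $\delta^3\le16mR^2/(\kappa\sqrt N)$. Since $\beta=m+1+2N\delta$ and $N\le n$, the first bound follows.

The numbers $p\cdot(e_i-x_i)$ sum to zero. Each is at most $b_i(p)$ when $x_i\in[0,R]^m$, and at most one in any case. At most $mn/R$ traders consume outside that box. This gives the second bound. □

Value allocations are unaffected by rescaling utilities. So consider any family of traders that satisfies (17) for each $R$, after rescaling and with $\kappa$ depending on $R$. Letting $R$ grow slowly with $n$, for fixed $m$, makes both sums $o(n)$. Kinks, jumps, unbounded marginal utilities and nonconvex preferences are all admitted. We do not claim that the exponent $5/6$ is best possible.

## Notes

1. The covariance form of the integrand is the Margulis–Russo formula. The Cauchy–Schwarz step in the proof of (9) is the one that bounds the total influence of a monotone Boolean function. See [16] for both.

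2. We use this form [11]. Let one variable range over a compact convex set and the other over a convex set. If a real function is convex and lower semicontinuous in the first and concave in the second, then $\min\sup=\sup\min$.

3. Take convex combinations $\bar x=\sum_k\alpha_kx_k$ and $\bar y=\sum_k\alpha_ky_k$ with $y_k\in Y_i$. Since $\|\bar y-y_k\|\le2$,
$$c_i(\bar x)\le\sum_k\alpha_k\big[f_i(y_k)+P(\bar x-y_k)\big]\le\sum_k\alpha_kf_i(y_k)+P(\bar x-\bar y)+2.$$
Use the convexity of $P$ and take the infimum over the $y_k$.

## References

1. Anderson, R.M. (1978), An elementary core equivalence theorem, *Econometrica* 46: 1483–1487.
2. Aubin, J.P. and Ekeland, I. (1976), Estimates of the duality gap in nonconvex optimization, *Mathematics of Operations Research* 1: 225–245.
3. Aumann, R.J. (1975), Values of markets with a continuum of traders, *Econometrica* 43: 611–646.
4. Aumann, R.J. and Shapley, L.S. (1974), *Values of Non-Atomic Games*, Princeton University Press, Princeton.
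5. Barman, S. and Echenique, F. (2019), The Edgeworth conjecture with small coalitions and approximate equilibria in large economies, arXiv:1905.05165.
6. Bonnans, J.F., Liu, K., Oudjane, N., Pfeiffer, L. and Wan, C. (2022), Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution, arXiv:2204.02366.
7. Cassels, J.W.S. (1975), Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem, *Mathematical Proceedings of the Cambridge Philosophical Society* 78: 433–436.
8. Champsaur, P. (1975), Cooperation versus competition, *Journal of Economic Theory* 11: 394–417.
9. Dey, S.S. and Xu, J. (2026), Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective, arXiv:2601.19003.
10. Evstigneev, I.V. and Flåm, S.D. (2001), Sharing nonconvex costs, *Journal of Global Optimization* 20: 257–271.
11. Fan, K. (1953), Minimax theorems, *Proceedings of the National Academy of Sciences* 39: 42–47.
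12. Hart, S. (1977), Values of non-differentiable markets with a continuum of traders, *Journal of Mathematical Economics* 4: 103–116.
13. John, F. (1948), Extremum problems with inequalities as subsidiary conditions, in: *Studies and Essays Presented to R. Courant*, pp. 187–204, Interscience, New York.
14. Liggett, T.M., Lippman, S.A. and Rumelt, R.P. (2009), The asymptotic Shapley value for a simple market game, *Economic Theory* 40: 333–338.
15. Mas-Colell, A. (1977), Competitive and value allocations of large exchange economies, *Journal of Economic Theory* 14: 419–438.
16. O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press, Cambridge.
17. Owen, G. (1972), Multilinear extensions of games, *Management Science* 18: P64–P79.
18. Shapley, L.S. (1953), A value for n-person games, in: *Contributions to the Theory of Games* II, pp. 307–317, Princeton University Press, Princeton.
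19. Shapley, L.S. (1964), Values of large games VII: A general exchange economy with money, RAND Memorandum RM-4248.
20. Shapley, L.S. and Shubik, M. (1969), Pure competition, coalitional power, and fair division, *International Economic Review* 10: 337–362.
21. Wooders, M.H. and Zame, W.R. (1987), Large games: Fair and stable outcomes, *Journal of Economic Theory* 42: 59–93.
22. Wooders, M.H. and Zame, W.R. (1987), NTU values of large games, IMSSS Technical Report, Stanford University.
23. Young, H.P. (1985), Monotonic solutions of cooperative games, *International Journal of Game Theory* 14: 65–72.
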